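\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\DD}{\mathbb D}
\newcommand{\nn}{\mathcal N}
\newcommand{\rr}{\mathcal R}
\newcommand{\ff}{\mathcal F}
\newcommand{\mm}{\mathcal M}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hyp}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{exam}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Smooth density of states for singular randomness]{Smooth density of states for the Anderson model with bounded H\"older continuous randomness}
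\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Anderson model on $\ZZ^d$ with nearest neighbour hopping and bounded independent potentials whose laws are uniformly $\alpha$-H\"older continuous for some $\alpha>0$. The laws may be purely singular. We prove that the density of states exists and is infinitely differentiable on the whole real line, in every dimension and at every positive disorder. Localization is not assumed. We also prove that the influence of distant single site laws on the averaged diagonal Green function decays like a stretched exponential, uniformly up to the real axis.
\end{abstract}

\maketitle
\tableofcontents

\noindent{\bf AMS 2020 MSC:} 82B44, 47B80, 81Q10, 28A80

\section{The Model}

The operators studied in this paper are
\begin{equation}\label{model}
H^\omega=\Delta+\sum_{x\in\ZZ^d}\omega_xP_x,\qquad (\Delta u)_x=\sum_{x'\sim x}u_{x'},
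\end{equation}
acting on $\ell^2(\ZZ^d)$, $d\ge1$. Here $P_x$ projects onto the basis vector $\delta_x$, and $x'\sim x$ means that the two sites are nearest neighbours. We write $|x|$ for the maximum norm and $Q_r(x)=\{x':|x'-x|\le r\}$, with $Q_r=Q_r(0)$. For such a cube $Q$ we put $\partial Q=\{x':|x'-x|=r\}$ and $Q^\circ=Q\setminus\partial Q$.

\begin{hyp}\label{hyp}
The variables $\omega_x$ are independent. There are $0<\alpha\le1$ and $K\ge1$ such that the law $\mu_x$ of each $\omega_x$ is carried by $[-K,K]$ and satisfies $\mu_x(I)\le K|I|^\alpha$ for every interval $I$.
\end{hyp}

A non-zero coupling constant and a bounded background potential can be absorbed into the $\mu_x$. We set
$$
\nn(I)=\EE\langle\delta_0,E_{H^\omega}(I)\delta_0\rangle .
$$
For identically distributed potentials this is the measure associated with the integrated density of states (IDS).

Spectral averaging shows that $\nn$ is $\alpha$-H\"older continuous; see Wegner \cite{W} for $\alpha=1$, and Combes-Hislop-Klopp \cite{CHK} and Combes-Germinet-Klein \cite{CGK} in general. Dolai-Krishna \cite{DK} magnified the spectrum in a cube of side $L$ by $L^{d/\alpha}$. They obtained Poisson limits, along subsequences, at localized energies where
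$$
D^\alpha_\nn(E)=\limsup_{\epsilon\to0}\frac{\nn((E-\epsilon,E+\epsilon))}{(2\epsilon)^\alpha}
$$
is positive. Their example has no hopping term, and they point out that $\nn$ might otherwise be more regular than the single site law. This raises the question of how much of the singularity survives when the hopping is present.

In one dimension the answer is known. After the smoothness theorems of Simon-Taylor \cite{ST} and Campanino-Klein \cite{CK}, Bourgain \cite[Theorem 3]{B} showed, using expansion in $SL_2(\RR)$, that a compactly supported law of positive dimension gives a $C^\infty$ density of states.

For $d\ge2$, apart from the Cauchy distribution and its perturbations, the smoothness results that we know of need both a regular law and large disorder or localization. We mention Constantinescu-Fr\"ohlich-Spencer \cite{CFS}, Bovier-Campanino-Klein-Perez \cite{BCKP}, Dolai-Krishna-Mallick \cite{DKM} and, for correlated potentials, Disertori-Fresta-Schonlau \cite{DFS}. Kaminaga-Krishna-Nakamura \cite{KKN} allow a singular component away from the energies considered. Chulaevsky \cite{Ch} treats singular laws in alloy models of infinite range, where the potential at a site is already an infinite convolution.

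Our main theorem says that under Hypothesis \ref{hyp} none of the singularity survives, at any energy and in any dimension.

\begin{thm}\label{main}
Let $H^\omega$ be as in (\ref{model}) and assume Hypothesis \ref{hyp}. Then $d\nn(E)=\rho(E)\,dE$ with $\rho\in C_c^\infty(\RR)$. For every $k\ge0$,
$$
\sup_{E\in\RR}|\rho^{(k)}(E)|\le C(d,\alpha,K,k).
$$
\end{thm}

Nothing is assumed about the spectral type. In particular $\rho$ is smooth across any mobility edge that the model may have. The proof also shows that $\rho$ depends on the randomness in an almost local way.

\begin{thm}\label{main2}
Let $H^\omega$ and $H^{\omega'}$ satisfy Hypothesis \ref{hyp} with the same $\alpha,K$, and suppose that their single site laws agree on $Q_r$. Then
$$
\sup_{z\in\CC\setminus\RR}\big|\EE\langle\delta_0,(H^\omega-z)^{-1}\delta_0\rangle-\EE\langle\delta_0,(H^{\omega'}-z)^{-1}\delta_0\rangle\big|\le C\exp\big(-c\,r^{1/(d+4)}\big),
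$$
where $C,c>0$ depend only on $d,\alpha,K$.
\end{thm}

Theorem \ref{main} determines the scale on which local statistics must be sought. As in \cite{DK}, for $0<\beta\le1$ let
$$
\zeta^{\beta}_{L,E}(I)=\Tr\big(\chi_{Q_L}E_{H^\omega}(E+|Q_L|^{-1/\beta}I)\big).
$$

\begin{cor}\label{cormain}
Assume Hypothesis \ref{hyp} with identically distributed potentials. Let $E\in\RR$ and let $I$ be a bounded interval.
\begin{enumerate}
\item $\EE\,\zeta^1_{L,E}(I)\to\rho(E)|I|$ as $L\to\infty$.
\item If $\beta<1$, then $D^\beta_\nn(E)=0$ and $\EE\,\zeta^\beta_{L,E}(I)\to0$.
\end{enumerate}
\end{cor}

Thus for $\alpha<1$ the positivity assumption of \cite{DK} is never met by a bounded potential once the Laplacian is present. Section \ref{examples} shows that the hopping, the boundedness and the H\"older condition cannot simply be omitted from Theorem \ref{main}.

\section{Ideas of Proofs}

For a bounded $v:\ZZ^d\to\CC$ with $\inf\im v>0$ put
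$$
g(v)=\EE\langle\delta_0,(H^\omega+v)^{-1}\delta_0\rangle,\qquad \partial_x=\partial/\partial v_x .
$$
For a cube $B$ and $v\in\CC^B$ let $A_B(v)=\Delta_B+\operatorname{diag}v$, where $\Delta_B$ is the compression of $\Delta$. Both theorems follow from the next two statements, in which Hypothesis \ref{hyp} is assumed.

\begin{prop}\label{deriv}
For $k\ge0$ and $\|v\|_\infty\le K'$ with $\inf\im v>0$, we have $|\partial_{x_1}\cdots\partial_{x_k}g(v)|\le C(d,\alpha,K,K',k)$ for all sites $x_1,\dots,x_k$.
\end{prop}

\begin{prop}\label{local}
Let $N\ge1$, $0<\eta\le\eta_0(d,\alpha,K,N)$ and $r=r_\eta=\lceil(\log1/\eta)^{d+4}\rceil$. Let $B\supset Q_{r+1}$ be a cube and $\eta\le y\le1/4$. Suppose that $v=\omega+iy$ on $Q_{r+1}$, and that $v$ takes arbitrary fixed values in $\CC^+$ on the rest of $B$. Then
$$
\big|\EE\big[A_B(v)^{-1}(0,0)-A_{Q_r}(v)^{-1}(0,0)\big]\big|\le\eta^N .
$$
\end{prop}

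An energy derivative is the sum of the $\partial_x$ over all sites. At distance $\eta$ from the real axis, Proposition \ref{local} reduces the sum to a power of $\log1/\eta$ terms, and Proposition \ref{deriv} bounds each of them.

For smooth laws Proposition \ref{deriv} is an integration by parts. For singular laws we write the identity operator at each site of a large fixed cube as a small imaginary shift plus a difference. In a term with few differences most sites absorb, and unique continuation shows that the term is regular. A term with many differences is written as a Gaussian integral. An uncertainty principle then gains a small power of the scale for each difference, while only the surface of the cube causes a loss. Transfer operators for such integrals go back to \cite{CK}. Uncertainty principles were applied to them by Shubin-Vakilian-Wolff \cite{SVW}, and the use of expansion in $SL_2(\RR)$ is the idea of \cite{B}. These works are one dimensional.

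Proposition \ref{local} rests on a gradient estimate, Theorem \ref{grad}. Roughly, if $F$ has non-negative imaginary part and sees a cube only through its boundary, then $|\EE\,\partial_xF|\le C\,\EE\im F$ deep inside the cube. As a result, a small absorption can be inserted at a site at the price of a small probability of a defect around it. We do this at every site. The defects do not percolate, and a Combes-Thomas estimate applies.

\section{Preliminaries}

Constants $C,c>0$ may change from line to line. They may depend on $d,\alpha,K$ and on the orders of differentiation, but never on $\eta$ or on the ambient cube $B$. Scalar products are linear in the second argument.

\subsection{Response functions}
For a finite set $\Gamma$ let $\DD(\Gamma)$ be the set of complex $\Gamma\times\Gamma$ matrices $\Lambda$ with $\im\Lambda=(\Lambda-\Lambda^*)/2i>0$. Let $\rr(\Gamma)$ be the closed complex linear span, for locally uniform convergence on $\DD(\Gamma)$, of the constants and the functions
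\begin{equation}\label{gen}
\Lambda\mapsto\langle b,(\Lambda+M)^{-1}b'\rangle,\qquad b,b'\in\CC^\Gamma,\quad \im M\ge0 .
\end{equation}

For $\Gamma\subset B$ and $v\in(\CC^+)^B$ let $\Lambda_\Gamma(v)$ be the Schur complement of $A_B(v)$ onto $\Gamma$. If $A_B(v)u=0$ on $B\setminus\Gamma$ and $u=\xi$ on $\Gamma$, then
\begin{equation}\label{flux}
\im\langle\xi,\Lambda_\Gamma(v)\xi\rangle=\im\langle u,A_B(v)u\rangle=\sum_x\im v_x\,|u_x|^2 .
\end{equation}
In particular $\Lambda_\Gamma(v)\in\DD(\Gamma)$. A \emph{response function} on the cube $B$ is a function
$$
F(v)=\Phi(\Lambda_\Gamma(v)),\qquad \Phi\in\rr(\Gamma),\quad\im\Phi\ge0 ,
$$
where either $\Gamma=\partial B$ (\emph{no source}) or $\Gamma=\partial B\cup\{o\}$ (\emph{source} at $o$). An example is $F(v)=-A_B(v)^{-1}(o,o)$.

If $Q\subset B^\circ$ is a cube and $v$ is frozen outside $Q$, then $F$ is a response function on $Q$, with $\Gamma'=\partial Q\cup(\Gamma\cap Q)$. To see this, eliminate $Q\setminus\Gamma'$ first. Then $A_B(v)$ becomes $(\Lambda'\oplus0)+M_0$, where $\Lambda'$ is the Schur complement of $A_Q(v)$ onto $\Gamma'$, and $M_0$ is a fixed matrix whose imaginary part is diagonal, zero on $\Gamma'$ and positive on $B\setminus Q$. The Schur complement onto $\Gamma$ therefore lies in $\DD(\Gamma)$ for every $\Lambda'\in\DD(\Gamma')$. By block inversion, each function (\ref{gen}) becomes a constant plus a function of the same form in $\Lambda'$.

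Let $F$ be holomorphic on $(\CC^+)^Q$ with $\im F\ge0$. The inequalities of Harnack and Carath\'eodory give
\begin{gather}
\im F(v+isz)\le s\im F(v+iz)\qquad(z\ge0,\ s\ge1),\label{H1}\\
|\partial_x^jF(v)|\le C_j(\im v_x)^{-j}\im F(v)\qquad(j\ge1).\label{H2}
\end{gather}
If $|v_x|\le K$ and $\im v_x\ge\kappa$ for all $x\in Q$, where $\kappa\le1$, then also
\begin{equation}\label{H3}
|F(v)-F(i\one)|\le C\kappa^{-1}\im F(i\one),\qquad \im F(i\one)\le C\kappa^{-1}\im F(v).
\end{equation}
Here $C$ does not depend on $|Q|$, because some analytic disc in $(\CC^+)^Q$ passes through $i\one$ and $v$ at the parameters $0$ and $1-c\kappa$.

To \emph{replace} a subcube $Q$ in $A_B(v)$ means to delete the sites of $Q^\circ$ and to put an arbitrary element of $\DD(\partial Q)$ in the $\partial Q\times\partial Q$ block. Given $\kappa\le1$, an edge is \emph{absorbing} if both its ends lie outside the replaced cubes and have $\im v\ge\kappa$. Put $c_1=1/8d$. The next lemma is a form of the Combes-Thomas estimate.

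\begin{lemma}\label{CT}
(i) Let $A$ be obtained from $A_B(v)$ by replacing some disjoint subcubes. Suppose that $\varphi:B\to\RR$ changes by at most $c_1\kappa$ along absorbing edges and is constant along all other edges. Then, summing over the sites outside the replaced cubes,
$$
\im\langle e^\varphi u,Au\rangle\ge\tfrac12\sum e^{\varphi(x)}\im v_x\,|u_x|^2 .
$$
(ii) Let $F$ be a response function on $Q$ with no source. If every path from $x\in Q^\circ$ to $\partial Q$ has at least $D$ absorbing edges, then
$$
\im v_x\,|\partial_xF(v)|\le4e^{-c_1\kappa D}\im F(v).
$$
\end{lemma}

\begin{proof}
(i) The replaced blocks contribute non-negative terms, since $\varphi$ is constant on each. Only absorbing edges contribute hopping terms. Such an edge $\{x,x'\}$ contributes at most $c_1\kappa(e^{\varphi(x)}|u_x|^2+e^{\varphi(x')}|u_{x'}|^2)$ in absolute value. Summing gives (i).

(ii) Let $\varphi$ be $c_1\kappa$ times the least number of absorbing edges on a path to $\partial Q$. Let $\Lambda=\Lambda_{\partial Q}(v)$, and let $u$ be as in (\ref{flux}). Since $\varphi=0$ on $\partial Q$, part (i) gives
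$$
e^{\varphi(x)}\im v_x\,|u_x|^2\le2\im\langle\xi,\Lambda\xi\rangle .
$$
By complex conjugation the same bound holds for the solution $u'$ of the adjoint equation with boundary values $\xi$. Now $\langle\xi,(\partial_x\Lambda)\xi\rangle=\overline{u'_x}u_x$. Hence $\Lambda+t\,\partial_x\Lambda\in\DD(\partial Q)$ for $|t|<\frac12e^{\varphi(x)}\im v_x$. Apply Carath\'eodory's inequality to $\Phi$ on this disc.
\end{proof}

\subsection{Three lemmas on H\"older continuous laws}
Let $\ff$ be the unitary operator on $L^2(\RR^2)$ with kernel $\pi^{-1}e^{2i\phi\cdot\psi}$, and write $\hat\sigma(t)=\int e^{its}d\sigma(s)$.

\begin{lemma}\label{FUP}
There is $\varepsilon=\varepsilon(\alpha)\in(0,1]$ with the following property. If $\sigma,\sigma'$ are complex measures on $[-K,K]$ with $|\sigma|(I),|\sigma'|(I)\le K|I|^\alpha$ for all intervals $I$, then
$$
\big\|\hat\sigma(|\phi|^2)\,\ff\,\hat\sigma'(|\phi|^2)(1+|\phi|^2)^\varepsilon\big\|\le C(\alpha,K).
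$$
\end{lemma}

The proof uses the flattening lemma of Benoist-de Saxc\'e \cite[Lemma 2.5]{BdS}, in its version for non-compact groups \cite[Lemma 4.1]{BISG}. Let $P_\delta$ be the $L^1$-normalized indicator of the $\delta$-ball about the identity of $PSL_2(\RR)$, and let $H^{(u)}$ be the $u$-neighbourhood of $H$. We need the following case.

\smallskip
\emph{Given $\alpha>0$ there is $\gamma>0$ such that the following holds for all small $\delta$. Let $\lambda$ be a symmetric probability measure on a fixed compact neighbourhood of the identity. Suppose that $\|\lambda*P_\delta\|_2\ge\delta^{-1/8}$, and that $\lambda*\lambda(H^{(u)})\le\delta^{-\gamma}u^\alpha$ for all $u\ge\delta$ and all proper closed connected subgroups $H$. Then $\|\lambda*\lambda*P_\delta\|_2\le\delta^\gamma\|\lambda*P_\delta\|_2$.}

\begin{proof}[Proof of Lemma \ref{FUP}]
Put $q=2^{\lceil2/\gamma\rceil}$. Cut $\sigma$ and $\sigma'$ into boundedly many multiples of positive measures on short intervals. Translating a piece multiplies its Fourier transform by a unimodular function, which does not affect the norm. By adding and subtracting a multiple of Lebesgue measure, we may therefore assume that $\sigma,\sigma'$ are probability measures on $[-u_0,u_0]$. Here $u_0\le1/2$ is as small as we wish in terms of $q$, and the H\"older constants depend only on $\alpha,K$.

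The operators $U_t=e^{it|\phi|^2}$ and $V_s=\ff^{-1}U_s\ff$ are the images of $\left(\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-s\\0&1\end{smallmatrix}\right)$ under the Weil representation $\Pi$ of $SL_2(\RR)$ on $L^2(\RR^2)$. Positive diagonal matrices act by dilations; see \cite[Chapter 4]{Fo}. Near the identity we identify $SL_2$ with $PSL_2$. Thus
$$
T=\ff^{-1}\hat\sigma(|\phi|^2)\ff\hat\sigma'(|\phi|^2)=\Pi(\lambda_1),\qquad T^*T=\Pi(\lambda),\quad\lambda=\check\lambda_1*\lambda_1 ,
$$
where $\lambda_1$ is the law of $\left(\begin{smallmatrix}1&-s\\0&1\end{smallmatrix}\right)\left(\begin{smallmatrix}1&0\\t&1\end{smallmatrix}\right)$ under $d\sigma(s)d\sigma'(t)$, and $\check\lambda_1$ is its image under inversion.

We check non-concentration. For $\xi,\xi'\in\CC P^1$ we have
$$
\lambda_1\{g:\dist(g\xi,\xi')\le u\}\le Cu^\alpha .
$$
Indeed, represent $\xi$ by a unit vector $(\xi_1,\xi_2)$. If $|\xi_1|\ge1/2$, then $g\xi$ is bi-Lipschitz in $t$ for fixed $s$. Otherwise $|\xi_2+t\xi_1|\ge1/2$, and $g\xi$ is bi-Lipschitz in $s$ for fixed $t$. Every proper closed connected subgroup $H$ fixes a point of $\CC P^1$. Conditioning on all factors but the rightmost gives $\lambda^{*j}(H^{(u)})\le Cu^\alpha$ for $1\le j\le2q$.

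Initially $\|\lambda*P_\delta\|_2\le C\delta^{-3/2}$, and further convolutions do not increase this norm. Iterating the flattening lemma therefore gives
\begin{equation}\label{flat}
\|\lambda^{*q}*P_\delta\|_2\le\delta^{-1/8}\qquad\text{for all small }\delta .
\end{equation}

Near the identity, $\Pi(g)$ is the product of $V_s$, a dilation and $U_t$. In the resulting coordinates $(s,r,t)$ the kernel of $\ff\,\Pi(g)$ is $\pi^{-1}r\exp i(s|\phi|^2+2r\phi\cdot\psi+t|\psi|^2)$. Let $m$ be the measure $r\,d\lambda^{*q}$ in these coordinates. Then $\ff\,\Pi(\lambda^{*q})$ has kernel $\pi^{-1}\hat m(|\phi|^2,2\phi\cdot\psi,|\psi|^2)$, and it commutes with rotations. On the $j$-th angular mode, in the variables $a=|\phi|^2$ and $b=|\psi|^2$, its kernel is
$$
\frac1{2\pi}\int_0^{2\pi}\hat m(a,2\sqrt{ab}\cos\theta,b)\,e^{ij\theta}\,d\theta .
$$
Bounding each mode by its Hilbert-Schmidt norm, we get for $N\ge1$
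$$
\|\Pi(\lambda^{*q})\one_{|\phi|^2\ge N}\|^2\le C\int_{b\ge N,\ \xi^2<4ab}\frac{|\hat m(a,\xi,b)|^2}{\sqrt{4ab-\xi^2}}\,da\,d\xi\,db .
$$

On a unit cube at distance $R$ from the origin, the weight $(4ab-\xi^2)_+^{-1/2}$ has integral at most $CR^{-1/2}$. One sees this by integrating first in the smaller of $a,b$. By (\ref{flat}) and Plancherel's theorem, $\int|\hat m|^2\le CR^{1/4}$ over the ball of radius $R$. The derivatives of $\hat m$ are transforms of measures dominated by multiples of $m$, so they obey the same bound. By Sobolev's inequality, the suprema of $|\hat m|^2$ over the unit cubes in that ball have sum at most $CR^{1/4}$. Summing over dyadic $R\ge N$ bounds the last display by $CN^{-1/4}$.

Finally, $\|Tf\|^{2q}\le\langle f,(T^*T)^qf\rangle$ for unit vectors $f$. Hence $\|T\one_{|\phi|^2\ge N}\|\le CN^{-1/(16q)}$, and the lemma holds with $\varepsilon=1/(32q)$.
\end{proof}

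The next lemma is a unique continuation statement for generic potentials.

\begin{lemma}\label{UC}
There is $c_0=c_0(d)>0$ such that for each cube $Q=Q_\ell$, $\ell\ge1$, there is a non-zero polynomial $p$ on $\RR^{Q^\circ}$ with the following property. For all $S\subset Q$ with $|S|<c_0\ell^d$, all $\omega\in[-K,K]^{Q^\circ}$ and all $u\in\CC^Q$,
$$
|p(\omega)u_0|\le C_\ell\Big(\max_{Q^\circ}|(\Delta+\omega)u|+\max_{Q\setminus S}|u|\Big).
$$
Under Hypothesis \ref{hyp}, $\mathbb P(|p(\omega)|<t)\le C_\ell t^{c_\ell}$ for some $c_\ell>0$.
\end{lemma}

\begin{proof}
First take the $\omega_x$ algebraically independent over $\mathbb Q$. Let $u$ be a real solution of $(\Delta+\omega)u=0$ on $Q^\circ$ with $u_0\ne0$. Let $W$ be its support and $V_r=|W\cap Q_r|$.

Fix $r<\ell$. For $x\in W\cap Q_r$ we have $\omega_x=-(\Delta u)_x/u_x$. So the $V_{r+1}$ non-zero values of $u$ on $Q_{r+1}$ generate a field of transcendence degree at least $V_r$. On the other hand, each site $x\in Q_r\setminus W$ adjacent to $W$ gives a rational linear relation $(\Delta u)_x=0$ among these values. A fixed proportion of these relations have disjoint supports. Hence $V_{r+1}-V_r$ is at least a constant times the number of such sites.

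By the isoperimetric inequality in a cube \cite{BL}, either $V_r\ge|Q_r|/2$ or $V_{r+1}\ge V_r+cV_r^{1-1/d}$. The first alternative holds for $r=0$, and the second gives $V_{r+1}^{1/d}\ge V_r^{1/d}+c$. Starting from the last $r<\ell$ for which the first holds, we obtain $V_\ell\ge c_0\ell^d$.

So every solution vanishing on $Q\setminus S$ vanishes at $0$. By linear algebra over the field $\mathbb Q(\omega)$, the form $u_0$ is a combination of the forms $((\Delta+\omega)u)_x$, $x\in Q^\circ$, and $u_x$, $x\notin S$. Let $p$ be a common denominator for all $S$. After multiplication by $p$ these are polynomial identities, valid for every $\omega$. This proves the inequality.

The probability bound follows by induction on the number of variables. If the leading coefficient in the last variable is at least $t^{1/2}$ in modulus, then $|p|<t$ confines that variable to boundedly many intervals of length $Ct^c$.
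\end{proof}

A translate of a singular law is usually singular with respect to it. The next lemma imitates a small translation by a change of density.

\begin{lemma}\label{shift}
Let $\mu$ be a law as in Hypothesis \ref{hyp}, let $k\ge1$ and put $\theta=2+4/\alpha$. For $r\le r_0(\alpha,K,k)$ there is a Borel set $G$ with $\mu(G^c)\le Cr^{1/2}$ and the following property. For each real $s$ with $|s|\le r^\theta$ there is a probability measure $\mu^s\le2\mu$ such that, for all $f\in C^k(\RR)$,
$$
\Big|\int f(t+s\one_G(t))\,d\mu(t)-\int f\,d\mu^s\Big|\le Cr^k\sup_{|t|\le K+1}|f^{(k)}(t)| .
$$
\end{lemma}

It is essential below that $\theta$ does not depend on $k$.

\begin{proof}
Choose an integer $b$ with $(b^{\alpha/4}-1)^2\ge2k$. Partition $\RR$ into intervals of length $r$ and subdivide $b$-adically for $n$ generations, where $n$ is minimal with $b^{-n}\le r^{4/\alpha}$. Call an interval $I$ of generation less than $n$ and of positive mass \emph{spread} if its children $I'$ satisfy
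$$
\sum\mu(I')^{1/2}\ge b^{\alpha/4}\mu(I)^{1/2}.
$$
Let $G$ be the union of the maximal spread intervals. The intervals of generation $n$ outside $G$ satisfy $\sum\mu(I)^{1/2}\le Cb^{\alpha n/4}r^{-1/2}$, and each has $\mu(I)^{1/2}\le Cb^{-\alpha n/2}$. Hence $\mu(G^c)\le Cr^{1/2}$.

Let $I$ be spread. Children of mass below $b^{-2}\mu(I)$ contribute at most $\mu(I)^{1/2}$ to the sum above. By the Cauchy-Schwarz inequality there are at least $2k$ other children, and $k$ of them are pairwise non-adjacent. Lagrange interpolation gives $\sup_I|P|\le C\mu(I)^{-1}\int_I|P|d\mu$ for polynomials $P$ of degree below $k$. Therefore
$$
\Big|\int_I(P(t+s)-P(t))\,d\mu(t)\Big|\le C\frac{|s|}{|I|}\int_I|P|\,d\mu\le Cr\int_I|P|\,d\mu .
$$
By the Hahn-Banach theorem the integral on the left equals $\int_IP\psi\,d\mu$ for a real function $\psi$ with $|\psi|\le Cr\le1$. Define $\psi$ in this way on each maximal spread interval, let $\psi=0$ off $G$, and put $\mu^s=(1+\psi)\mu$. Taylor's formula on each interval finishes the proof.
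\end{proof}

\subsection{Local smoothing}
Let $\tau_a^x$ be the operator that replaces $v_x$ by $v_x+ia$. For $0<a<1$, $\kappa=a^{1/4}$ and $S\subset Q$ put
$$
D_S=\prod_{x\in S}(1-\tau^x_\kappa)\prod_{x\in Q\setminus S}\tau^x_\kappa,\qquad\text{so that}\quad\sum_{S\subset Q}D_S=1 .
$$
Let $\mm_K$ be the class of probability measures on $\{|\zeta|\le K,\ \im\zeta\ge0\}$ that are carried by at most two horizontal lines and give mass at most $K|I|^\alpha$ to each strip $\{\re\zeta\in I\}$.

\begin{lemma}\label{many}
For every $J$ there is $\ell=\ell(d,\alpha,J)$ with the following property. Let $F$ be a response function on $Q=Q_\ell$ with no source. Let $\nu$ be a product of laws in $\mm_K$ carried by $\{\im\zeta\ge a^2\}$. If $|S|\ge c_0\ell^d$, then
$$
\Big|\int D_SF\,d\nu\Big|\le Ca^J\im F(i\one).
$$
\end{lemma}

\begin{proof}
In this proof $C$ may depend on $\ell$, while $C_d$ depends only on $d$.

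\emph{Step 1.} Let $Y\subset Q$, and let $M$ be a matrix on $\partial Q$ with $\im M\ge0$. We claim that
\begin{equation}\label{gauss}
\Big|\int D_S\frac{\prod_{x\in Y}v_x}{\det(A_Q(v)+M)}\,d\nu(v)\Big|\le Ca^{-C_d\ell^{d-1}}\kappa^{\varepsilon|S|/2}.
\end{equation}
For $\im A>0$ we have $\int_{\CC^Q}e^{i\langle\phi,A\phi\rangle}d\phi=\pi^{|Q|}/\det(-iA)$. So, up to a constant, the integral in (\ref{gauss}) equals
$$
\int e^{i\langle\phi,M\phi\rangle}\prod_{\{x,x'\}:\,x\sim x'}e^{2i\phi_x\cdot\phi_{x'}}\prod_xm_x(|\phi_x|^2)\,d\phi,\qquad \phi_x\in\CC=\RR^2 .
$$
With $j=\one_Y(x)$, the multipliers are
$$
m_x(t)=\begin{cases}e^{-\kappa t}\int(\zeta+i\kappa)^je^{i\zeta t}d\nu_x,&x\notin S,\\[2pt]
(1-e^{-\kappa t})\int\zeta^je^{i\zeta t}d\nu_x-ij\kappa e^{-\kappa t}\int e^{i\zeta t}d\nu_x,&x\in S.\end{cases}
$$
Each is a sum of at most four terms $\hat\sigma(t)\beta(t)$, with $\sigma$ as in Lemma \ref{FUP} (for a larger $K$) and $|\beta(t)|\le e^{-a^2t}$. For $x\in S$ we also have $|\beta(t)|\le\kappa^\varepsilon(1+t)^\varepsilon$.

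Fix $\phi$ on $\partial Q$. The final integration over these variables costs $Ca^{-2}$ per site, and $|e^{i\langle\phi,M\phi\rangle}|\le1$. Slice $Q^\circ$ into layers orthogonal to the first axis. The edges between consecutive layers give a constant times a tensor power of $\ff$. All other edges give unimodular multiplication operators.

Regard the products of the multipliers in the first and in the last layer as $L^2$ vectors. Their norms are at most $Ca^{-C_d\ell^{d-1}}$. Group the remaining layers into consecutive pairs, with one left over. Up to unitary factors and a constant, a pair of layers contributes the operator $\bigotimes_xm_x\ff m_{x+e_1}$. By Lemma \ref{FUP} and its transpose, a factor has norm at most $C\kappa^\varepsilon$ if $x$ or $x+e_1$ lies in $S$, and at most $C$ otherwise. There are at least $(|S|-C_d\ell^{d-1})/2$ factors of the first kind. This proves (\ref{gauss}).

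\emph{Step 2.} We expand $F=\Phi(\Lambda)$ in the functions of Step 1, with coefficients controlled by $\im F(i\one)$. Let $n=|\partial Q|$ and $Z=(\Lambda-i)(\Lambda+i)^{-1}$. On the matrix ball $\|Z\|<1$ write
$$
\Phi=\Phi(i)+\sum_{m\ge1}\Psi_m(Z),
$$
with $\Psi_m$ homogeneous of degree $m$. Carath\'eodory's inequality gives $|\Psi_m(Z)|\le2\|Z\|^m\im\Phi(i)$. Also $\im\Phi(i)\le C\im F(i\one)$ by Harnack's inequality.

At the points that occur in $\int D_SF\,d\nu$ we have $\im\Lambda\ge a^2$ and $\|\Lambda\|\le Ca^{-2}$, so $\|Z\|\le1-ca^6$. The terms with $m>a^{-7}$ therefore contribute at most $Ca^J\im\Phi(i)$. The constant term is annihilated by $D_S$.

For the function (\ref{gen}), with $W=(M+i)^{-1}(M-i)$, we have
$$
(\Lambda+M)^{-1}=(1-Z)(1-WZ)^{-1}(M+i)^{-1}.
$$
Its part of degree $m$ has the form $\Tr(W'Z(WZ)^{m-1})$, which is a directional derivative of $m^{-1}\Tr(WZ)^m$ with respect to $W$. We use two standard identities \cite[Chapter I]{Mac} for the Schur functions $\mathsf s$ of hook shape and the complete and elementary symmetric functions $\mathsf h,\mathsf e$ of the eigenvalues:
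$$
\Tr X^m=\sum_{j}(-1)^j\mathsf s_{(m-j,1^j)}(X),\qquad \mathsf s_{(m-j,1^j)}=\sum_{l=0}^j(-1)^l\mathsf h_{m-j+l}\,\mathsf e_{j-l}.
$$
By the first, $\Psi_m$ lies in the span of the matrix coefficients of the hook representations of $GL_n$ of degree $m$. This space is finite dimensional, so the statement passes to every $\Phi\in\rr(\partial Q)$. There are at most $n$ such representations $\lambda$, and their dimensions satisfy $d_\lambda\le Cm^n$. Schur orthogonality gives
$$
\Psi_m(Z)=\sum_\lambda d_\lambda\int_{U(n)}\Psi_m(U)\,\mathsf s_\lambda(U^{-1}Z)\,dU .
$$

Now use the second identity. The $\mathsf h_j(X)$ are the coefficients of $1/\det(1-tX)$, which we extract on the circle $|t|=1-1/(2m)$. The $\mathsf e_j(X)$ are those of $\det(1+tX)$, which we extract on $|t|=1$. Thus $\Psi_m$ is an integral, of total mass at most $Cm^n\im\Phi(i)$, of ratios
$$
\frac{\det(1-V'Z)}{\det(1-VZ)}=\frac{\det\big((1-V')\Lambda+i(1+V')\big)}{\det(1-V)\det(\Lambda+M)},\qquad M=i(1-V)^{-1}(1+V).
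$$
Here $V'$ is unitary and $V$ is $1-1/(2m)$ times a unitary matrix. So $\im M\ge0$ and $|\det(1-V)|\ge(2m)^{-n}$.

Multiply numerator and denominator by $\det A_{Q^\circ}(v)$. Then $\det(\Lambda+M)$ becomes $\det(A_Q(v)+M)$. The numerator becomes a $Q\times Q$ determinant in which $v_x$ occurs only in column $x$. It is therefore a combination of the monomials $\prod_{x\in Y}v_x$ with bounded coefficients. Apply (\ref{gauss}) and sum over $m\le a^{-7}$. Since $n\le C_d\ell^{d-1}$, we obtain
$$
\Big|\int D_SF\,d\nu\Big|\le C\big(a^J+a^{\varepsilon c_0\ell^d/8-C_d\ell^{d-1}}\big)\im F(i\one).
$$
It remains to take $\ell$ large.
\end{proof}

Fix $0<\eta\le1$. A response function on $B$ is \emph{normalized} if $\im F(v)\le1/\eta$ whenever $\im v\ge\eta$. A product law $\nu$ on $\CC^B$ is \emph{$(K,m)$-admissible} if all its factors are carried by $\{|\zeta|\le K,\ \im\zeta\ge\eta\}$, and they belong to $\mm_K$ apart from those at $m$ or fewer \emph{exceptional} sites. Put
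$$
f_\nu(v)=\int F(\zeta+v)\,d\nu(\zeta),\qquad h_\nu(z)=\im f_\nu(iz)\quad(z\ge0).
$$
A \emph{weight} is a function $w:B\to[1,\infty)$ with $w(x)\le e^{|x-x'|}w(x')$. Let $\|z\|_w=\sum w(x)z_x$ and
$$
[F]_\nu=\sup\{h_\nu(z):z\ge0,\ \|z\|_w\le1\}.
$$
By (\ref{H1}),
\begin{equation}\label{growth}
h_\nu(z)\le(1+\|z\|_w)[F]_\nu\qquad\text{for all }z\ge0 .
\end{equation}

\begin{thm}\label{smooth}
Let $F$ be a normalized response function on $B$, let $\nu$ be $(K,m)$-admissible, let $w$ be a weight and let $k\ge1$. Suppose that $X\ge[F]_\nu$ and that $Xw\ge\eta^{-2k-3}$ on $\partial B$. Then
$$
|\partial_x^jf_\nu(0)|\le C(d,\alpha,K,m,k)\,w(x)X\qquad(x\in B,\ 1\le j\le k).
$$
\end{thm}

\begin{proof}
Let $J=2k+2$. Take $\ell$ from Lemma \ref{many} and $p,c_\ell$ from Lemma \ref{UC}. Choose an integer $n_0\ge16(J+2)/c_\ell$, and put $n_1=(2\ell+1)(n_0+m+1)$ and $\ell'=2n_1+\ell+2$. Below, $a$ is smaller than a suitable constant.

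\emph{Step 1.} Suppose that $Q=Q_{\ell'}(x)\subset B^\circ$ and that $\im\zeta\ge a^2$ on $Q$ almost surely. We show that
\begin{equation}\label{base}
|(1-\tau_a^x)^Jf_\nu(0)|\le Ca^{J/2}\sup_{0\le z\le3\cdot\one_Q}h_\nu(z).
\end{equation}
Insert $1=\sum_{S\subset Q}D_S$. Call a cube $Q_\ell(x')\subset Q^\circ$ \emph{regular} if it contains neither the source nor an exceptional site.

Suppose first that $S$ has at least $c_0\ell^d$ points in a regular cube. Expand $(1-\tau^x_a)^J$, and the factors of $D_S$ outside that cube, into shifts. Condition on the variables outside the cube. Lemma \ref{many} and (\ref{H3}) then bound this term by the right side of (\ref{base}).

For any other $S$, expand $D_S$ into shifts by $iz$, where $0\le z\le\kappa\one_Q$ and $z=\kappa$ on $Q\setminus S$. We must estimate the integral of $(1-\tau_a^x)^JF(\zeta+iz)$. Call a regular cube \emph{bad} if $|p(\re\zeta)|<a^{1/16}$ for the translate of $p$ to that cube. Let $\mathcal B$ be the event that there are $n_0$ disjoint bad cubes. It depends only on the variables in $Q$ and has probability at most $Ca^{J+2}$. By (\ref{H3}), the integrand is at most $Ca^{-2}$ times the value of $\im F$ with $v=i\one$ on $Q$, and this value is independent of $\mathcal B$. By (\ref{H3}) again, $\mathcal B$ contributes at most $Ca^Jh_\nu(\one_Q)$.

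Now assume that $\mathcal B$ fails. Let $\Gamma'$ be $\partial Q$, together with the source if that lies in $Q$. For $t\in\CC$ with $|t|<a^{1/2}$ put $A=A_Q(\zeta+iz)+tP_x$. We claim that
\begin{equation}\label{claim}
u\ne0,\quad Au=0\text{ on }Q\setminus\Gamma'\quad\Longrightarrow\quad\im\langle u,Au\rangle>0 .
\end{equation}
If not, then $u_x\ne0$, and after normalizing $u_x=1$ we have $\sum(\im\zeta+z)|u|^2\le a^{1/2}$. Consequently
$$
|u|\le a^{1/8}\text{ on }Q\setminus S,\qquad|(\Delta+\re\zeta)u|\le Ca^{1/4}\text{ on }Q\setminus\Gamma' .
$$
We use the familiar cone argument (see for example \cite{LZ}). By symmetry, assume that the first coordinate of the source, if there is one, is at most that of $x$. The equation at $x'+e_1$ gives a site $x''\ne x'$, equal or adjacent to $x'+e_1$, with $|u_{x''}|\ge c|u_{x'}|-Ca^{1/4}$. Starting at $x$, take $n_1$ such steps. The first coordinate increases at every step, and $|u|\ge c$ along the whole chain if $a$ is small.

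The chain contains the centres of $n_0+m+2$ disjoint cubes of radius $\ell$ in $Q^\circ$. One of them is regular and not bad. Lemma \ref{UC} in that cube gives $ca^{1/16}\le Ca^{1/8}$, which is false for small $a$. This proves (\ref{claim}).

By (\ref{claim}), the Schur complement of $A$ onto $\Gamma'$ exists and lies in $\DD(\Gamma')$. So $t\mapsto F(\zeta+iz+t\delta_x)$ extends holomorphically to $|t|<a^{1/2}$, with non-negative imaginary part. Carath\'eodory's inequality gives
$$
|(1-\tau^x_a)^JF(\zeta+iz)|\le Ca^{J/2}\im F(\zeta+iz).
$$
This completes the proof of (\ref{base}).

\emph{Step 2.} We remove the assumption $\im\zeta\ge a^2$. Put $b(x,a,z)=|(1-\tau^x_a)^Jf_\nu(iz)|$. By (\ref{H2}) we always have
\begin{equation}\label{trivial}
b(x,a,z)\le Ca^J\eta^{-J-1}.
\end{equation}
If $Q=Q_{\ell'}(x)\not\subset B^\circ$, this is at most $Ca^{J/2}w(x)X$, by the assumption on $X$. Otherwise order the sites of $Q$, put $R_{x'}=(1-\tau^{x'}_{a^2})^J$ and write
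$$
1=\prod_{x'\in Q}(1-R_{x'})+\sum_{x'\in Q}R_{x'}\prod_{x''<x'}(1-R_{x''}).
$$
The first product is a combination of shifts of height at least $a^2$ at every site of $Q$, so Step 1 applies to it, with a larger $K$. Using (\ref{growth}), we get for $0\le z\le2$
$$
b(x,a,z)\le Ca^{J/2}(\|z\|_w+w(x))X+C\max b(x',a^2,z+z').
$$
The maximum is over $x'\in Q$ and $0\le z'\le2Ja\one_Q$.

Iterate this inequality, starting from $z=t\delta_x$ with $0\le t\le1$, and stopping if the cube leaves $B^\circ$. After $j$ steps the scale is $a^{2^j}$, we still have $z\le2$, and the weights have grown by a factor of at most $C^j$. The remainder tends to zero by (\ref{trivial}), and $\sum_jC^ja^{2^jJ/2}\le Ca^{J/2}$. Hence
$$
b(x,a,t\delta_x)\le Ca^{k+1}w(x)X .
$$

This bounds the $J$-th modulus of smoothness of $\varphi(t)=f_\nu(it\delta_x)$ on $[0,1]$. By the theorems of Whitney and Marchaud \cite[Chapters 2 and 6]{DL}, $\varphi$ differs from a polynomial of degree below $J$ by a function of $C^k$ norm at most $Cw(x)X$. On $[1/2,1]$ we have $|\varphi-\varphi(1)|\le Cw(x)X$, by (\ref{H2}) and (\ref{growth}). This bounds the derivatives of the polynomial, and the theorem follows.
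\end{proof}

\section{Proof of the main Theorem}

We begin with the gradient estimate.

\begin{thm}\label{grad}
Assume Hypothesis \ref{hyp}. Let $F$ be a normalized response function on $B$ with no source. For $y\in[\eta,1)^B$ put $h(y)=\EE\im F(\omega+iy)$. Then, for all $x\in B$,
$$
|\EE\,\partial_xF(\omega+iy)|\le\frac{C}{1-\|y\|_\infty}\Big(h(y)+\eta^{-C}e^{-c\dist(x,\partial B)}\Big),
$$
where $C,c>0$ depend only on $d,\alpha,K$.
\end{thm}

\begin{proof}
Take $\theta$ from Lemma \ref{shift}, fix an integer $k\ge2\theta(5d+2)$ and let $m=2k$. For a large integer $R$, to be chosen at the end, put $r=R^{-1/(2\theta)}$ and $\gamma=R^{-2d-1}$. Then
\begin{equation}\label{param}
R^dr^k=R^dr^{m/2}\le\gamma^2 .
\end{equation}
In this proof the constants $C$ do not depend on $R$. Let $\beta(x)=\eta^{-2k-3}e^{-\dist(x,\partial B)/R}$ and
$$
\Theta=\sup_{x,y}\frac{(1-\|y\|_\infty)\,|\EE\,\partial_xF(\omega+iy)|}{h(y)+\beta(x)} .
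$$
By (\ref{H2}), $\Theta$ is finite, and the sites within distance $R+1$ of $\partial B$ contribute at most $C$. Fix any other site $x_0$, and fix $y$. Let $Q=Q_R(x_0)$ and $w(x)=e^{|x-x_0|/R}$. Let $\nu^0$ be the law of $\omega+iy$, and put $X=[F]_{\nu^0}+\beta(x_0)$.

\emph{Step 1: a bound for $X$.} Put $\vartheta=1-\|y\|_\infty$. Let $z\ge0$, $\|z\|_w\le1$ and $0\le s\le\vartheta/2$. Since $\beta(x)\le\beta(x_0)w(x)$,
$$
\frac d{ds}h(y+sz)\le\frac{2\Theta}\vartheta\big(h(y+sz)+\beta(x_0)\big).
$$
Integrate up to $s=\vartheta/(2+2\Theta)$, and then use (\ref{H1}) to reach $s=1$. This gives
\begin{equation}\label{X}
X\le C\vartheta^{-1}(1+\Theta)\big(h(y)+\beta(x_0)\big).
\end{equation}

\emph{Step 2: changing the laws in $Q$.} Let $\mathcal L$ be the set of $(2K+3,m)$-admissible laws that agree with $\nu^0$ outside $Q$. Put $X'=\sup_{\nu\in\mathcal L}[F]_\nu+\beta(x_0)$, which is finite. We claim that
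\begin{equation}\label{Xprime}
X'\le CR^{2d}X .
\end{equation}
Let $\nu\in\mathcal L$, $z\ge0$, $\|z\|_w\le1$ and $0<\kappa\le(e|Q|)^{-1}$. Apply Theorem \ref{smooth} to the translates of $\nu$ by $i(z+s\one_Q)$, $0\le s\le\kappa$. By (\ref{growth}) we may use the constant $4X'$. This gives
$$
h_\nu(z)\le h_\nu(z+\kappa\one_Q)+C\kappa|Q|X'.
$$
By (\ref{H3}) in the variables of $Q$, followed by (\ref{growth}),
$$
h_\nu(z+\kappa\one_Q)\le C\kappa^{-1}h_{\nu^0}(z+\one_Q)\le C\kappa^{-1}|Q|X.
$$
Taking $\kappa=c/|Q|$ with $c$ small proves (\ref{Xprime}).

\emph{Step 3: a collective shift.} For $x\in Q$ let $G_x$ be the set given by Lemma \ref{shift} for $\mu_x$, and let $\chi_x=\one_{G_x}(\omega_x)$. Put $\chi=0$ outside $Q$. For $t,s$ in the closed upper half of the unit disc define
$$
\Psi(t,s)=\EE\,F(\omega+iy+t\delta_{x_0}+s\chi).
$$
The law of the argument belongs to $\mathcal L$, and it remains in $\mathcal L$ after conditioning on at most $m$ sites. Theorem \ref{smooth} therefore gives
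\begin{equation}\label{Psi}
|\partial_t\Psi|+|\partial_t^2\Psi|\le CX',\qquad|\partial_s\Psi|\le CR^dX' .
\end{equation}
For the second bound, write $\partial_s\Psi=\sum_x\EE(\chi_x\partial_xF)$ and condition on $\omega_x$. Put
$$
q(s)=\Psi(\gamma,s)-\Psi(0,s),\qquad \epsilon=2^{|Q|}h(y)+\gamma^2X' .
$$
We study the holomorphic function $q$ on the rectangle $|\re s|\le R^{-1/2}$, $0\le\im s\le2R^{-3/4}$.

Let $s$ be on the lower side, so that $s$ is real and $|s|\le r^\theta$. As in Lindeberg's method, replace the law of $\omega_x+s\chi_x$ by $\mu_x^s$, one site at a time. By Lemma \ref{shift}, and Theorem \ref{smooth} with $x$ exceptional, each replacement costs at most $Cr^kX'$. The final law is at most $2^{|Q|}$ times the original one. By (\ref{param}), $\im\Psi(0,s)\le C\epsilon$. Moreover $\im\Psi(\pm\gamma,s)\ge0$, and these two numbers add up to $2\im\Psi(0,s)+O(\gamma^2X')$. Hence
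\begin{equation}\label{bottom}
|\im q(s)|\le C\epsilon\qquad\text{on the lower side.}
\end{equation}

Next let $s$ be in the upper half of the rectangle. By (\ref{Psi}),
$$
q(s)=\gamma\,\partial_t\Psi(i\gamma,s)+O(\gamma^2X').
$$
An edge with $\chi=1$ at both ends is absorbing, with $\kappa=R^{-3/4}$. Suppose that $\chi$ does not vanish identically on any $m$-point set $Y\subset Q$ of diameter at most $2m$. Then a self-avoiding path from $x_0$ to $\partial Q$ has an absorbing edge among any $2m$ consecutive edges. At $t=i\gamma$, Lemma \ref{CT}(ii) gives
$$
\gamma|\partial_{x_0}F|\le Ce^{-cR^{1/4}}\im F .
$$
In the remaining case we use $\gamma|\partial_{x_0}F|\le C\im F$. There are at most $CR^d$ sets $Y$. Conditioning on the variables in $Y$ shows that each contributes at most $Cr^{m/2}X'$ to the expectation. By (\ref{param}),
\begin{equation}\label{top}
|q(s)|\le C\epsilon\qquad\text{in the upper half of the rectangle.}
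\end{equation}

\emph{Step 4: conclusion.} On the vertical sides $|q|\le CX'$. Seen from points with $|\re s|\le R^{-3/4}$, these sides have harmonic measure at most $Ce^{-cR^{1/4}}$. By (\ref{bottom}) and (\ref{top}), $|\im q|\le C\epsilon$ at all such points. The gradient bound for harmonic functions then gives $|q'(iu)|\le C\epsilon/u$ for $0<u\le R^{-3/4}$.

Integrate $q'$ from $iR^{-3/4}$ down to $0$, using (\ref{Psi}) instead when $u\le\gamma^2R^{-d}$. We find $|q(0)|\le C\epsilon\log R$. Since $q(0)=\gamma\,\EE\,\partial_{x_0}F(\omega+iy)+O(\gamma^2X')$, the bound (\ref{Xprime}) yields
$$
|\EE\,\partial_{x_0}F(\omega+iy)|\le C_R\,h(y)+C\frac{\log R}R\,X .
$$
Together with (\ref{X}) this gives $\Theta\le C_R+CR^{-1}(\log R)(1+\Theta)$. Choosing $R$ large in terms of $d,\alpha,K$ bounds $\Theta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Let $\mathcal D$ be the difference inside the expectation. Put $L=\lceil C_N\log1/\eta\rceil$, with $C_N\ge N+3$ so large that the error term $\beta=\eta^{-C}e^{-cL}$ of Theorem \ref{grad} is at most $\eta^{N+2}$. Put $\kappa=c_2L^{-d}$, where $c_2>0$ is a small constant. Enumerate as $x_1,x_2,\dots$ the sites whose blocks $B_j=Q_L(x_j)$ lie in $Q_r^\circ\setminus\{0\}$.

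Let $P$ and $Z$ be sets of such sites, the blocks centred in $Z$ being disjoint. Modify both matrices in $\mathcal D$ in the same way: add $i\kappa$ at the sites of $P$, and then replace the blocks centred in $Z$, in the sense of Lemma \ref{CT}. Let $V(P,Z)$ be the supremum of $|\EE\,\mathcal D|$ over all deterministic choices of the replacing matrices. We always have $|\mathcal D|\le2/\eta$, and we want to bound $V(\emptyset,\emptyset)$.

Suppose that $x_j\notin P$ and that $B_j$ meets no block centred in $Z$. We claim that, with $p=1-e^{-C\kappa}$,
\begin{equation}\label{step}
V(P,Z)\le(1-p)V(P\cup\{x_j\},Z)+pV(P,Z\cup\{x_j\})+4\beta .
\end{equation}
Fix the matrices at $Z$. Let $\Phi_0(\Lambda)$ be the value of $\EE\,\mathcal D$ when $B_j$ is also replaced, by $\Lambda$. Block inversion shows that $\Phi_0\in\rr(\partial B_j)$, and by definition $|\Phi_0|\le M:=V(P,Z\cup\{x_j\})$. So for each unimodular $\xi\in\CC$ the function $(iM-\xi\Phi_0)/4$ defines a normalized response function on $B_j$ with no source.

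Let $f_0$ and $f_1$ be the values of $\EE\,\mathcal D$ before and after adding $i\kappa$ at $x_j$. All imaginary parts in $B_j$ lie in $[\eta,1/2]$. Integrating the estimate of Theorem \ref{grad} in the variable $y_{x_j}$ gives
$$
M-\im(\xi f_1)+4\beta\le e^{C\kappa}\big(M-\im(\xi f_0)+4\beta\big).
$$
Choose $\xi$ with $\im(\xi f_0)=|f_0|$. Then $|f_0|\le(1-p)|f_1|+pM+4\beta$, which proves (\ref{step}).

Now define an auxiliary random process, starting from $P=Z=\emptyset$. At step $j$, do nothing if $B_j$ meets a block centred in $Z$. Otherwise add $x_j$ to $Z$ with probability $p$, and to $P$ with probability $1-p$. By (\ref{step}), $V(\emptyset,\emptyset)$ is at most the mean of the final $V(P,Z)$ plus $4|Q_r|\beta$.

The probability that $Z$ contains a given set $Y$ is at most $p^{|Y|}$. So the probability that $Z$ contains a chain of $L$ distinct points, with consecutive distances at most $5L$, is at most
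$$
|Q_r|\big((11L)^dp\big)^L\le|Q_r|e^{-L},
$$
if $c_2$ is small. This event contributes at most $\eta^{N+1}$.

Suppose that there is no such chain. Call a site \emph{free} if it belongs to $P$ and to no replaced block. Any other site of $Q_r$ is within $2L$ of $Z$, or within $L+1$ of $0$ or of $\partial Q_r$. Away from the last two regions, a path with no edge joining two free sites has diameter at most $10L^2$. Let $\varphi(x)$ be $c_1\kappa$ times the least number of edges joining two free sites on a path from $0$ to $x$. Then
$$
\varphi\ge c\kappa r/L^2\ge c\,(\log1/\eta)^2\qquad\text{on }\partial Q_r .
$$

Let $A$ and $\tilde A$ be the modified matrices for $Q_r$ and $B$, and let $u=A^{-1}\delta_0$. Lemma \ref{CT}(i) and $|u_0|\le1/\eta$ give $|u_x|^2\le2\eta^{-2}e^{-\varphi(x)}$ on $\partial Q_r$. By the resolvent identity,
$$
\mathcal D=-\sum\tilde A^{-1}(0,x')\,u_x ,
$$
summed over adjacent $x\in\partial Q_r$ and $x'\in\partial Q_{r+1}$. Since $\im\tilde A\ge\eta(P_0+P_{x'})$, we have $|\tilde A^{-1}(0,x')|\le1/\eta$. Thus $V(P,Z)\le\eta^{N+1}$ for small $\eta$. Adding the three contributions proves the proposition.
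\end{proof}

\begin{proof}[Proof of Proposition \ref{deriv}]
We may assume $k\ge1$. Let $\eta=\min(1,\inf\im v)$, $B=Q_{2n}$ and $w(x)=e^{\dist(x,Q_n)}$, where $e^n\ge\eta^{-4k-3}$. Let $F=-A_B(\cdot)^{-1}(0,0)$ and let $\nu$ be the law of $\omega+v$ on $B$. Put $X=[F]_\nu+1$.

Let $z\ge0$, $\|z\|_w\le1$ and $0<\kappa\le1$. Since $|F|\le1/\im v_0$, Theorem \ref{smooth} at the origin gives
$$
|f_\nu(iz)|\le|f_\nu(iz+i\kappa\delta_0)|+C\kappa X\le\kappa^{-1}+C\kappa X .
$$
A small constant $\kappa$ shows that $X\le C$ and $|f_\nu(0)|\le C$. Theorem \ref{smooth}, with $2k$ in place of $k$, now bounds $\partial_x^jf_\nu(0)$ for $j\le2k$ and $x\in Q_n$. Letting $n\to\infty$, we get $|\partial_x^jg(v)|\le C$ for all $x$ and $0\le j\le2k$.

For mixed derivatives, regard $g$ as a function of real shifts in $[-1,1]$ at the sites $x_1,\dots,x_k$. There are at most $k$ variables, and all pure derivatives up to order $2k$ are bounded. After a smooth cutoff the function is bounded in the Sobolev space $H^{2k}$, which embeds in $C^k$.
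\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The spectrum lies in $[-K-2d,K+2d]$. Let $|E|\le K+2d+1$. Bounded real constants can be absorbed into $\omega$ by enlarging $K$. Put $m(z)=g(z\one)$ for $z\in\CC^+$.

Fix $k\ge1$ and a small $\eta$, and let $z=-E+i\eta$ and $r=r_{\eta/2}$. Apply Proposition \ref{local} twice, with $\eta/2$ in place of $\eta$, after conditioning outside $Q_{r+1}$. Letting $B$ increase to $\ZZ^d$, we obtain
$$
|m(z+t)-g(z\one+t\one_{Q_{r+1}})|\le2\eta^k\qquad(t\in\CC,\ |t|\le\eta/2).
$$
Cauchy's estimate and Proposition \ref{deriv} give
$$
|m^{(k)}(-E+i\eta)|\le C+C|Q_{r+1}|^k\le C(\log1/\eta)^{kd(d+4)} .
$$
The right side is integrable at $\eta=0$, and $k$ is arbitrary. Hence every derivative of $m$ is bounded, and converges uniformly in $E$ as $\eta\to0$. By Stieltjes inversion, $\nn$ has the smooth density $\rho(E)=-\pi^{-1}\im m(-E+i0)$, with the stated bounds.
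\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
By conjugation we may take $z=E-iy$ with $y>0$. If $y>1/4$ or $|E|>K+2d+1$, the usual Combes-Thomas estimate applies. Otherwise both terms are bounded by Proposition \ref{deriv}, so we may assume that $r$ is large.

Let $\eta=\exp(-\frac12r^{1/(d+4)})$, so that $r_\eta+1\le r$. For $y\ge\eta$, Proposition \ref{local} with $N=1$ bounds the difference by $2\eta$. For $y<\eta$, first raise the imaginary part to $\eta$ on $Q_r$. By Proposition \ref{deriv} this changes each term by at most $C|Q_r|\eta$. Then apply Proposition \ref{local} as before.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cormain}]
By translation invariance,
$$
\EE\,\zeta^\beta_{L,E}(I)=|Q_L|\,\nn\big(E+|Q_L|^{-1/\beta}I\big).
$$
All the assertions follow from the continuity of $\rho$.
\end{proof}

\section{Examples}\label{examples}

\begin{exam}
Let the $\omega_x$ be independent with the Cantor law $\mu_C$, for which $\alpha=\log2/\log3$. Consider $t\Delta+\sum\omega_xP_x$. At $t=0$ this is the example of \cite{DK}, and $\nn=\mu_C$ is singular continuous. For every real $t\ne0$, Theorem \ref{main} applies after division by $t$, so $\nn$ has a $C^\infty$ density. The same holds for uniform self-similar Cantor measures of arbitrarily small dimension.
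\end{exam}

\begin{exam}
Some restriction on the tails is necessary. Let $\mu=\frac12(\mu_C+\mu')$, where $\mu'([T,\infty))=T^{-s}$ for $T\ge1$ and $0<2ds<1-\alpha$. This law is uniformly $\alpha$-H\"older continuous.

Let $E$ be in the Cantor set and let $\epsilon$ be small. With probability at least $c\epsilon^{\alpha+2ds}$ we have $|\omega_0-E|\le\epsilon$ and $\omega_x\ge1/\epsilon$ for all $x\sim0$. On this event the vector
$$
u=\delta_0-\sum_{x\sim0}(\omega_x-E)^{-1}\delta_x
$$
satisfies $\|u-\delta_0\|+\|(H^\omega-E)u\|\le C\epsilon$. So the spectral measure of $\delta_0$ gives mass at least $1/2$ to $[E-C'\epsilon,E+C'\epsilon]$. It follows that $\nn([E-C'\epsilon,E+C'\epsilon])\ge c\epsilon^{\alpha+2ds}$, and the IDS is not Lipschitz at $E$.
\end{exam}

\begin{exam}
For $d=1$, Halperin's argument \cite{ST} shows that the IDS of a Bernoulli potential at large coupling is not Lipschitz. So the H\"older condition cannot be omitted in general. Our method says nothing about Bernoulli potentials in $d\ge2$.
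\end{exam}

\begin{thebibliography}{99}
\bibitem{BdS} Y. Benoist and N. de Saxc\'e, A spectral gap theorem in simple Lie groups, \emph{Invent. Math.} 205 (2016), 337--361.
\bibitem{BL} B. Bollob\'as and I. Leader, Edge-isoperimetric inequalities in the grid, \emph{Combinatorica} 11 (1991), 299--314.
\bibitem{B} J. Bourgain, On the Furstenberg measure and density of states for the Anderson-Bernoulli model at small disorder, \emph{J. Anal. Math.} 117 (2012), 273--295; arXiv:1101.2148.
\bibitem{BISG} R. Boutonnet, A. Ioana and A. Salehi Golsefidy, Local spectral gap in simple Lie groups and applications, \emph{Invent. Math.} 208 (2017), 715--802; arXiv:1503.06473.
\bibitem{BCKP} A. Bovier, M. Campanino, A. Klein and J. F. Perez, Smoothness of the density of states in the Anderson model at high disorder, \emph{Comm. Math. Phys.} 114 (1988), 439--461.
\bibitem{CK} M. Campanino and A. Klein, A supersymmetric transfer matrix and differentiability of the density of states in the one-dimensional Anderson model, \emph{Comm. Math. Phys.} 104 (1986), 227--241.
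\bibitem{Ch} V. Chulaevsky, Universality of smoothness of density of states in arbitrary higher-dimensional disorder under non-local interactions I, preprint (2016).
\bibitem{CGK} J.-M. Combes, F. Germinet and A. Klein, Generalized eigenvalue-counting estimates for the Anderson model, \emph{J. Stat. Phys.} 135 (2009), 201--216.
\bibitem{CHK} J.-M. Combes, P. D. Hislop and F. Klopp, An optimal Wegner estimate and its application to the global continuity of the integrated density of states for random Schr\"odinger operators, \emph{Duke Math. J.} 140 (2007), 469--498.
\bibitem{CFS} F. Constantinescu, J. Fr\"ohlich and T. Spencer, Analyticity of the density of states and replica method for random Schr\"odinger operators on a lattice, \emph{J. Stat. Phys.} 34 (1984), 571--596.
\bibitem{DL} R. A. DeVore and G. G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
\bibitem{DFS} M. Disertori, L. Fresta and L. Schonlau, Density of states for random Schr\"odinger operators with linearly correlated heavy-tailed disorder, arXiv:2611.30529.
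\bibitem{DK} D. R. Dolai and M. Krishna, Poisson statistics for Anderson model with singular randomness, \emph{J. Ramanujan Math. Soc.} 30 (2015), 251--266.
\bibitem{DKM} D. R. Dolai, M. Krishna and A. Mallick, Regularity of the density of states of random Schr\"odinger operators, \emph{Comm. Math. Phys.} 378 (2020), 299--328.
\bibitem{Fo} G. B. Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.
\bibitem{KKN} M. Kaminaga, M. Krishna and S. Nakamura, A note on the analyticity of density of states, \emph{J. Stat. Phys.} 149 (2012), 496--504.
\bibitem{LZ} L. Li and L. Zhang, Anderson-Bernoulli localization on the three-dimensional lattice and discrete unique continuation principle, \emph{Duke Math. J.} 171 (2022), 327--415.
\bibitem{Mac} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{SVW} C. Shubin, R. Vakilian and T. Wolff, Some harmonic analysis questions suggested by Anderson-Bernoulli models, \emph{Geom. Funct. Anal.} 8 (1998), 932--964.
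\bibitem{ST} B. Simon and M. Taylor, Harmonic analysis on $SL(2,\RR)$ and smoothness of the density of states in the one-dimensional Anderson model, \emph{Comm. Math. Phys.} 101 (1985), 1--19.
\bibitem{W} F. Wegner, Bounds on the density of states in disordered systems, \emph{Z. Phys. B} 44 (1981), 9--15.
\end{thebibliography}

\end{document}
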